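# Clustered and Non-stationary Bandits Are as Hard as Testing Homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wu and Wang proposed to treat online clustering of bandits and piecewise stationary bandits as two forms of one task, a test of homogeneity. We prove that this view is correct at the level of minimax regret. Fix any convex symmetric class of reward functions on $K$ arms. Suppose that $S$ users, or $S\le T^{2/3}$ hidden stationary periods, share $m$ unknown functions from the class. Up to a factor polynomial in $m\log(KT)$, both problems and their combination have minimax regret $\sqrt{ST}+T\Delta_{\rm hom}$. Here $\Delta_{\rm hom}$ is the smallest difference between two clusters that a homogeneity test can detect. No separation, detectability or eigenvalue condition is needed. For linear rewards in dimension $d$, the formula gives regret $\sqrt{T(S+\min\{K,d\sqrt S\})}$, which is tight for random arms.

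## 1 Introduction

A bandit learner that serves a population usually meets the same reward function many times. In online clustering of bandits, the function returns with a new user (Gentile et al., 2014). In a piecewise stationary environment, it returns after a change point (Garivier and Moulines, 2011). In both cases the learner would like to learn each function once and recognize it afterwards.

Li, Wu and Wang (2020) observed that algorithms for both problems repeatedly ask whether two sets of observations have the same parameter. They built an algorithm, DyClu, around one test of homogeneity, and analyzed it for separated parameters, detectable changes and regular contexts. Their work leaves open whether the two problems are equally hard, and whether testing is what determines their difficulty.

There are reasons to doubt both statements. A new user is announced, whereas a short stationary period can be hidden anywhere. Moreover, a test returns one bit, whereas a bandit learner must find a good arm for every function, even when no single period is long enough to learn it.

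In this work we prove both statements for every convex symmetric reward class on finitely many arms. Up to a factor polynomial in $m\log(KT)$,
$$
\text{clustering regret}\;\approx\;\text{non-stationary regret}\;\approx\;\text{combined regret}\;\approx\;\sqrt{ST}+T\Delta_{\rm hom}.
$$
The result holds class by class, and an explicit optimal design problem evaluates the right side. For linear rewards it reduces the cost of the dimension from $\sqrt{dST}$, paid by methods that forget the past, to $\sqrt{dT}\,S^{1/4}$.

Our arm pool is arbitrary but does not change between rounds. The results are statistical, and we make no claim about running time.

## 2 Related work

**Non-stationary bandits.** Without recurrence, $S$ periods cost about $\sqrt S$ times the stationary regret in the standard models (Auer et al., 2019; Wei and Luo, 2021). For finitely many arms in $\mathbb R^d$, this is $\sqrt{dST}$ up to logarithms. Zheng et al. (2019) and Azizi et al. (2022) exploit a small set of recurring best arms in unstructured bandits. The former need sparse losses, and the latter's bound contains a term of order $TS^{-1/3}$.

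**Online clustering of bandits.** The guarantees of Gentile et al. (2014) and Li et al. (2025) depend on a gap between clusters and on the diversity of the contexts. For unstructured arms and randomly arriving users, Pal et al. (2023) and Lee et al. (2023) obtain regret of order $\sqrt{(S+K)T}$ for a fixed number of clusters, the former under further conditions on the reward matrix. See also Lu and Zhang (2026). Duong et al. (2024, 2026) study sequences of linear tasks with announced boundaries and a shared subspace. We know of no earlier class-by-class characterization of either problem.

**Testing and estimation.** Donoho (1994) showed that, on a convex class, estimating a linear functional is governed by a testing problem. Lemma 2 follows this principle. Foster et al. (2021) relate regret to testing in general decision problems, with a gap given by an estimation complexity. That complexity would be polynomial in $S$ or $d$ here.

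We also use several known devices:

- second moments across short tasks (Kong et al., 2020);
- difference-based variance estimation (Rice, 1984);
- corrected least squares (Loh and Wainwright, 2012);
- outlier removal (Dunagan and Vempala, 2004);
- determinant doubling (Abbasi-Yadkori et al., 2011);
- random opening of centers (Meyerson, 2001).

## 3 Methodology

We first define the bandit problems and the testing problem. We then show what a good test implies about the reward class, build an algorithm on that structure, and state its regret together with a matching lower bound.

### 3.1 Problem formulation

There is a catalog of $K$ arms and a class $\mathcal F\subset[-1,1]^K$ of reward functions. The learner is given a nonempty pool $A\subset[K]$. In round $t\le T$ it sees a user $i_t$, pulls $a_t\in A$, and receives
$$y_t=\theta_t(a_t)+\eta_t,$$
where the $\eta_t$ are independent $N(0,1)$ variables.

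Each $\theta_t$ belongs to an unknown library $\{\phi_1,\dots,\phi_m\}\subset\mathcal F$. Along the rounds of each user, $\theta_t$ is piecewise constant. The total number of stationary periods over all users is at most $S$. The sequence $(i_t,\theta_t)$ is fixed in advance and is otherwise arbitrary. The learner knows $\mathcal F,m,S,T$, and its regret is
$$\mathbb E\sum_{t\le T}\Big(\max_{a\in A}\theta_t(a)-\theta_t(a_t)\Big).$$

Let $R_{\rm all}$ be the minimax regret, maximized over pools. Define $R_{\rm clu}$ in the same way for instances in which no user changes, and $R_{\rm ns}$ for instances with one user.

**Assumption 1 (Reward class).** $\mathcal F$ is compact and convex, $\mathcal F=-\mathcal F$, and some $f\in\mathcal F$ takes two values that differ by at least $1$.

**Assumption 2 (Horizon).** $S\ge4$, $2\le m\le S$, and $L=T/S$ is an integer with $L\ge\sqrt S$.

The first assumption covers linear rewards with $\|\theta\|_2\le1$, kernel and Lipschitz balls, and unstructured rewards. Its last part only fixes a scale. The second assumption concerns the average period length. Individual periods may be arbitrarily short.

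We write $\|f\|_A=\max_{a\in A}|f(a)|$. The notation $x\lesssim y$ means $x\le(m\log KT)^Cy$. Throughout, $c$ and $C$ denote positive absolute constants.

### 3.2 Test of homogeneity

**Definition (Testing radius).** A tester serves $S$ users one after another, for $L$ rounds each, and chooses arms adaptively from $A$.

- Under the null, all users have the same unknown function in $\mathcal F$.
- Under the alternative, independent fair coins give each user one of two unknown functions $\phi_1,\phi_2\in\mathcal F$ with $\|\phi_1-\phi_2\|_A\ge\Delta$.

The radius of $A$ is the infimum of the $\Delta$ for which both error probabilities can be kept at most $1/3$. Let $\Delta_{\rm hom}$ be the largest radius of a pool.

To evaluate this radius, put $\psi(x)=x^2/(1+x)$ for $x\ge0$. This function is increasing and convex, and
$$\tfrac12\min\{x,x^2\}\le\psi(x)\le\min\{x,x^2\}.$$
Define
$$
\Delta_{\rm des}=\max_{A}\ \inf_{\pi}\ \max\Big\{\|f\|_A:\ f\in\mathcal F,\ \ S\,\mathbb E_{a\sim\pi}\psi\big(Lf(a)^2\big)\le1\Big\},\tag{1}
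$$
where $\pi$ ranges over distributions on $A$. The constraint in (1) measures the information available to a test, as the next lemma shows.

**Lemma 1.** Run any algorithm on $S$ users with $L$ rounds each, in any fixed order. Let $P_0$ be the law of the history when all reward functions are zero. Let $P_f$ be its law when fair coins give each user $f$ or $-f$. If $\pi(a)$ is the expected fraction of pulls of $a$ under $P_0$, then
$$\mathrm{KL}(P_0\|P_f)\le C\,S\,\mathbb E_\pi\psi(Lf^2).$$

*Proof of Lemma 1.* Summing over the rounds of user $i$, put $M_i=\sum f(a_t)y_t$ and $V_i=\sum f(a_t)^2$. The likelihood ratio is $\prod_i e^{-V_i/2}\cosh M_i$. Since $\mathbb E_0V_i=\mathbb E_0M_i^2$,
$$\mathrm{KL}(P_0\|P_f)=\sum_i\mathbb E_0\big[M_i^2/2-\log\cosh M_i\big]\le\sum_i\mathbb E_0\psi(M_i^2).$$
The inequality uses $z^2/2-\log\cosh z\le\min\{z^2/2,z^4/12\}$.

Split $f=f'+f''$ with $f'=f\mathbf 1\{Lf^2\le1\}$, and split $M_i=M_i'+M_i''$ accordingly. Then $\psi(M_i^2)\le16M_i'^4+4M_i''^2$. Both parts are martingale sums under $P_0$. Burkholder's inequality and orthogonality give
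$$\mathbb E_0M_i'^4\le CL\sum\mathbb E_0f'(a_t)^4,\qquad \mathbb E_0M_i''^2=\sum\mathbb E_0f''(a_t)^2.$$
Each is at most $(C/L)\sum\mathbb E_0\psi(Lf(a_t)^2)$. Summing over users proves the lemma. ∎

From now on, set
$$\Delta_0=\Delta_{\rm des}+L^{-1/2},\qquad \rho(N)=\max\{N/S,\sqrt{N/S}\}.$$
For each pool, fix a design $\pi$ for which the inner maximum in (1) is at most $\Delta_0$. A *virtual arm of order $N$* is a function $u:A\to\mathbb R$ with $|u|\le N$ and $\mathbb E_\pi|u|\le1$. Its reward under $f$ is $\mathbb E_\pi[uf]$. Orders are powers of two.

**Lemma 2.** For every $a\in A$ there are $O(\log T)$ virtual arms $u_j$, of orders $N_j\le T$, and weights $0\le\alpha_j\le4\Delta_0\sqrt{L/\rho(N_j)}$ such that
$$\Big|f(a)-\sum_j\alpha_j\mathbb E_\pi[u_jf]\Big|\le C\Delta_0\log T\qquad\text{for all }f\in\mathcal F.$$

*Proof of Lemma 2.* Let $\|\cdot\|_{\mathcal F}$ be the gauge of $\mathcal F$. Let $\|\cdot\|_\psi$ be the gauge of the closed convex symmetric set $\{g\in\mathbb R^K:S\,\mathbb E_\pi\psi(Lg^2)\le1\}$. By the choice of $\pi$,
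$$|f(a)|\le\Delta_0\max\{\|f\|_{\mathcal F},\|f\|_\psi\}\qquad\text{on }\operatorname{span}\mathcal F.$$
Apply the Hahn–Banach theorem to the functional $(f,f)\mapsto f(a)$ on the diagonal of $\operatorname{span}\mathcal F\times\mathbb R^K$. This writes $f(a)$ as a sum of two linear functionals, bounded by $\Delta_0\|\cdot\|_{\mathcal F}$ and $\Delta_0\|\cdot\|_\psi$ respectively. The second vanishes on functions that are zero on the support of $\pi$, so it has the form $g\mapsto\mathbb E_\pi[hg]$. In particular, $|f(a)-\mathbb E_\pi[hf]|\le\Delta_0$ on $\mathcal F$.

For a set $D$ with $\pi(D)=\beta>0$, the function $\operatorname{sign}(h)\mathbf 1_D\sqrt{\rho(1/\beta)/L}$ has $\|\cdot\|_\psi\le1$. Hence
$$\mathbb E_\pi[|h|\mathbf 1_D]\le\Delta_0\sqrt{L/\rho(1/\beta)}\le\Delta_0\sqrt{T\beta}.\tag{2}$$
By (2), the set $\{|h|>T\Delta_0\}$ has mass at most $1/T$. Also by (2), deleting from $h$ a set of mass at most $1/T$ changes $\mathbb E_\pi[hf]$ by at most $\Delta_0$.

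Delete that set and the set $\{|h|\le\Delta_0\}$. Partition the rest into $O(\log T)$ sets $D_j$ on which $2^j\Delta_0<|h|\le2^{j+1}\Delta_0$. Delete those whose mass $\beta_j$ is below $1/T$. The total error is $O(\Delta_0\log T)$.

For each remaining set, choose a power of two $N_j\in(1/(2\beta_j),1/\beta_j]$ and put
$$\alpha_j=2^{j+1}\Delta_0/N_j,\qquad u_j=h\mathbf 1_{D_j}/\alpha_j.$$
Then $u_j$ has order $N_j$. Moreover $\alpha_j\le4\mathbb E_\pi[|h|\mathbf 1_{D_j}]$, so (2) gives the stated bound on $\alpha_j$. ∎

We next define a test statistic that tolerates hidden changes. Fix $q\in[\Delta_0,1]$ and put
$$\ell=2\lceil qL/2\rceil,\qquad r=1+\lceil4m\log_2T\rceil.$$
Since $qL\ge1$, we have $qL\le\ell\le3qL$. A *block* $b$ consists of $\ell$ consecutive rounds of one user, and $\bar\theta_b$ is the average of $\theta_t$ over them.

Let $B$ be a list of between $1$ and $r$ arms, called *anchors*. To *probe a block with a distribution $\nu$*, toss a fair coin in each of its rounds.

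- On heads, pull a uniformly chosen anchor $i$. Set $X_t=2|B|y_t\mathbf e_i\in\mathbb R^B$ and $Z_t(u)=0$.
- On tails, pull $a_t\sim\nu$. Set $X_t=0$ and $Z_t(u)=2u(a_t)y_t$ for every $u:A\to\mathbb R$.

Thus $\mathbb EX_t=\theta_t(B)$ and $\mathbb EZ_t(u)=\mathbb E_\nu[u\theta_t]$. For $\lambda$ in the Euclidean unit ball of $\mathbb R^B$, let $Y_t=Z_t(u)-\lambda^\top X_t$. Numbering the rounds within the block, define
$$\bar Y_b(u,\lambda)=\frac1\ell\sum_{t=1}^{\ell}Y_t,\qquad Q_b(u,\lambda)=\ell\,\bar Y_b^2-\frac1\ell\sum_{j=1}^{\ell/2}(Y_{2j}-Y_{2j-1})^2.$$
Summed over blocks, $Q_b$ tests whether one linear relation between $u$ and the anchors holds across all users and periods.

**Lemma 3.** Fix disjoint blocks, and probe each with $\nu$ independently with probability at most $2p$, where $p\le q$. Let $\mathbb E_\nu u^2\le v$ with $v\ge1$, and put $\bar n=pS/q$. Summing over probed blocks, define
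$$Q(\lambda)=\sum_bQ_b(u,\lambda),\qquad e(\lambda)=\ell\sum_b\big(\mathbb E_\nu[u\bar\theta_b]-\lambda^\top\bar\theta_b(B)\big)^2.$$
There are a number $1\le\Lambda_1\lesssim1$, depending only on $m$ and $r$, and a random variable $\Gamma_0$, not depending on $\lambda$, with the following property. With probability at least $1-1/(12r)$, for all $\|\lambda\|_2\le1$,
$$|Q(\lambda)-\Gamma_0-e(\lambda)|\le\tfrac12e(\lambda)+\Lambda_1(v+\sqrt{v\bar n}),\qquad|\Gamma_0|\le\Lambda_1v\sqrt{\bar n}.$$

The proof is in Appendix A.

### 3.3 Algorithm

The algorithm has two levels. At the lower level, a *tracker* with parameters $(A,q)$ receives a sequence of rounds. In each round it either pulls an arm or reports an estimate $\hat\theta_t\in\mathbb R^A$. The upper level routes rounds to trackers on increasingly good pools.

Let $G$ be the smallest power of two that is at least $Cr\log(KT)$, for a sufficiently large $C$.

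**• Recognizing the current function.** Put $n_0=\lceil q^2/\Delta_0^2\rceil\le2q^2L$. The tracker cuts each user's rounds into *windows*, each consisting of a head of $rn_0$ rounds followed by a block. At the start of a window it computes a subspace $U\subset\mathbb R^A$ of dimension at most $r$, as described below. It then picks a barycentric spanner $(a_i,\mu_i)$ of $U$ (Appendix D).

In the head it pulls each $a_i$ exactly $n_0$ times, obtaining averages $\bar y_i$. Any remaining pulls in the head are arbitrary. In every round of the block in which it does not pull, it reports $\sum_i\bar y_i\mu_i$.

**• Learning the subspace when $q<1/S$.** Each block is selected with probability $1/S$. In the first $\lceil q^2T\rceil\le\ell$ rounds of a selected block, the tracker pulls arms from $\pi$. It estimates each virtual arm $u$ by the average of $u(a_t)y_t$, clipped to $[-1,1]$. The weights of Lemma 2 combine these values into a vector in $\mathbb R^A$.

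Among subspaces of dimension at most $m$, $U$ minimizes the largest $\|\cdot\|_A$-distance to the vectors obtained so far, to within $\Delta_0$. In this case the whole run counts as one epoch.

**• Learning the subspace when $q\ge1/S$.** The tracker works in epochs, starting with one arbitrary anchor. An epoch uses only the blocks that start and finish within it. At the start of an epoch, for each order $N\le T$, the tracker draws a list of $NG$ independent arms from $\pi$.

Each block is independently assigned at most one of the following tasks.

1. *Coarse task $(N,k)$*, for $k=1,2,4,\dots,NG$. Split list $N$ into fixed groups of $k$ entries. Choose a group uniformly, and probe with the uniform distribution $\nu$ on its entries.
2. *Fine task $(N,g)$*, for $g=1,\dots,G$. Choose one entry of list $N$ uniformly, and probe with the point mass $\nu$ on it.
3. *Regression task $g$*, for $g=1,\dots,G$. Probe with $\nu=\pi$.

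All coarse and fine tasks have the same probability $p_1$, chosen so that their total probability is $q/2$. Each regression task has probability
$$p_2=\frac{1}{48\,r\,m\,j_0\log(1+T^2)},\qquad\text{where } j_0=\lceil G/p_1\rceil.$$
Thus $p_1,p_2\gtrsim q$, and a block is probed with probability at most $q$.

Consider an entry $a$ of list $N$, and use the weight $u=\mathbf 1_a/\nu(a)$ in each probe that includes this entry. A vector $\lambda$ in the unit ball *passes* for the entry if both of the following hold.

- $|\bar Y_b(u,\lambda)|\le2r^2G^2\sqrt{k/\ell}$ in each of its coarse probes with $k\le\ell$.
- For more than half of the $g$, its probes from fine task $(N,g)$ satisfy $\sum_bQ_b(u,\lambda)\le3\Lambda_1(1+\sqrt{S/N})$.

These conditions are checked whenever a block finishes. If no $\lambda$ passes for some entry, the tracker raises an *alarm*, appends that arm to $B$, and starts a new epoch. Alarms are ignored when $|B|=r$.

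To compute $U$, take each virtual arm $u$ of Lemma 2. For each regression task, minimize $\sum_bQ_b(u,\lambda)$ over the unit ball. Let $\hat\lambda_u$ be a centerpoint of the $G$ minimizers (Appendix D). For a real arm $a$, put $\hat\lambda_a=\sum_j\alpha_j\hat\lambda_{u_j}$. Finally, let
$$U=\{a\mapsto\hat\lambda_a^\top z:\ z\in\mathbb R^B\}.$$

**Lemma 4.** There is a number $1\le\Lambda\lesssim1$, depending only on $m,K,T$, with the following property. Take any pool, any $q\in[\Delta_0,1]$, and any fixed input with at most $T$ rounds, $S$ periods and $m$ functions from $\mathcal F$. Call a round *costly* if the tracker pulls, or if $\|\hat\theta_t-\theta_t\|_A>\Lambda\Delta_0/q$. Then the expected number of costly rounds is at most $\Lambda qT$.

The proof is in Appendix B.

**• Routing.** Put $\varepsilon_j=2\cdot8^{-j}$ and $q_j=256\Lambda\Delta_0/\varepsilon_j$. Let $J$ be the first $j\ge0$ with $q_j>1$. Each level $j\le J$ holds a collection of pools. Initially, level $0$ holds $A$ and the other levels are empty. Each pool at a level $j<J$ has its own tracker with parameter $q_j$.

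> **Algorithm 1.** In each round, start at level $j=0$ with $A'=A$.
>
> 1. If $j=J$, pull any arm of $A'$ and stop.
> 2. Give the round to the tracker of $A'$. If it pulls, stop.
> 3. Use its estimate to form $\hat O(x)=\{a\in A':\max_{A'}\hat\theta_t-\hat\theta_t(a)\le x\}$.
> 4. If level $j+1$ holds a pool $A''$ with $\hat O(\varepsilon_{j+1}/4)\subset A''\subset\hat O(3\varepsilon_{j+1}/4)$, move to the oldest such pool and return to step 1.
> 5. Otherwise, with probability $1/(4\Lambda q_jT)$, add $\hat O(\varepsilon_{j+1}/2)$ to level $j+1$. In either case, pull any arm of $A'$ and stop.

A reward is shown only to the tracker that requested it.

### 3.4 Regret analysis

**Theorem 5.** Under Assumptions 1 and 2,
$$c\big(\sqrt{ST}+T\Delta_{\rm des}\big)\le\min\{R_{\rm clu},R_{\rm ns}\}\le R_{\rm all}\lesssim\sqrt{ST}+T\Delta_{\rm des},$$
and Algorithm 1 attains the upper bound. Moreover,
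$$c\,\Delta_{\rm des}\le\Delta_{\rm hom}\lesssim\Delta_{\rm des}+\sqrt{S/T}.$$
Consequently, each of $R_{\rm clu}$, $R_{\rm ns}$ and $R_{\rm all}$ equals $\sqrt{ST}+T\Delta_{\rm hom}$ up to a factor $(m\log KT)^C$.

The proof is in Appendix C. We now evaluate the theorem in three settings, using the fact that $\psi(x)\le y$ implies $x\le y+\sqrt y$.

**Case 1: arbitrary linear arms.** Let $\mathcal F=\{a\mapsto x_a^\top\theta:\|\theta\|_2\le1\}$, where $x_a\in\mathbb R^d$, $\|x_a\|_2\le1$, and some two arms are at distance at least $1$.

The Kiefer–Wolfowitz design satisfies $\mathbb E_\pi f^2\ge\|f\|_A^2/d$. Jensen's inequality in (1) then gives $T\Delta_{\rm des}^2\le2d\sqrt S$. The uniform design gives $T\Delta_{\rm des}^2\le K+\sqrt{KS}$. Therefore
$$R_{\rm all}\lesssim\sqrt{T\big(S+\min\{K,d\sqrt S\}\big)}.\tag{3}$$

**Case 2: random linear arms.** Suppose the $x_a$ are unit vectors with $|x_a^\top x_{a'}|\le\mu\le1/2$ for $a\ne a'$. Given a design on the full catalog, choose $a$ with $\pi(a)\le1/K$ and take $\theta=\Delta x_a$. Then
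$$S\,\mathbb E_\pi\psi(Lf^2)\le T\Delta^2/K+T^2\Delta^4\mu^4/S.$$
It follows that $T\Delta_{\rm des}^2\ge\min\{T,K/2,\sqrt S/(2\mu^2)\}$.

When $d\ge C\log K$, independent uniform unit vectors satisfy the hypothesis with $\mu^2=O(\log K/d)$, with high probability. So (3), capped at $T$, is tight up to the suppressed factor for all three problems.

For example, take $m$ fixed, $S=d$ and $K=d^2$. Up to logarithms, an oracle that knows which rounds share a function has regret $d^{1/2}\sqrt T$. The rate without recurrence is $d\sqrt T$. The minimax regret is $d^{3/4}\sqrt T$.

**Case 3: Lipschitz rewards.** Let the catalog lie in $[0,1]^D$ with $D$ fixed and have diameter at least $1$. Let $\mathcal F$ consist of the $1$-Lipschitz functions bounded by $1$. Every pool contains an $\epsilon$-net of size $N=O(\epsilon^{-D})$. The uniform design on this net gives
$$\Delta_{\rm des}\le\epsilon+\sqrt{(N+\sqrt{NS})/T}.$$
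Taking $\epsilon=T^{-1/(D+2)}$ yields $R_{\rm all}\lesssim\sqrt{ST}+T^{(D+1)/(D+2)}$, with a constant depending on $D$. The second term is the stationary rate (Kleinberg et al., 2008). Here the costs of learning and of recognizing a function add, which they do not in Case 2.

## 4 Conclusion

For every convex symmetric class, one homogeneity testing problem determines the regret of clustered bandits, of recurring non-stationary bandits, and of their combination. Hiding the change points costs only a factor polynomial in $m\log(KT)$.

Some condition on the class is needed. With a fixed reward gap, a new user costs $O(\log T)$, while hidden changes cost order $\sqrt T$ (Garivier and Moulines, 2011).

Three questions remain open: the best dependence on $m$, the treatment of pools that vary between rounds, and the range $S>T^{2/3}$. The condition $S\le T^{2/3}$ is used only to control changes inside blocks, so the characterization of $R_{\rm clu}$ holds without it.

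## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade and M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.

D. Donoho. Statistical estimation and optimal recovery. Annals of Statistics, 1994.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.

T. Duong, Z. Wang and C. Zhang. Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024.

T. Duong, Z. Wang and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

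D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.

C. Gentile, S. Li and G. Zappella. Online clustering of bandits. ICML, 2014.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.

W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh. Meta-learning for mixed linear regression. ICML, 2020.

C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore and C. Szepesvári. Context-lumpable stochastic bandits. NeurIPS, 2023.

C. Li, Q. Wu and H. Wang. Unifying clustered and non-stationary bandits. arXiv:2009.02463, 2020.

Z. Li, M. Liu, X. Dai and J. Lui. Demystifying online clustering of bandits: enhanced exploration under stochastic and smoothed adversarial contexts. ICLR, 2025.

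P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. Annals of Statistics, 2012.

C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.

A. Meyerson. Online facility location. FOCS, 2001.

S. Pal, A. Suggala, K. Shanmugam and P. Jain. Optimal algorithms for latent bandits with cluster structure. AISTATS, 2023.

R. Rado. A theorem on general measure. Journal of the London Mathematical Society, 1946.

J. Rice. Bandwidth choice for nonparametric regression. Annals of Statistics, 1984.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.

K. Zheng, H. Luo, I. Diakonikolas and L. Wang. Equipping experts/bandits with long-term memory. NeurIPS, 2019.

## Appendix A. Proof of Lemma 3

Let $\kappa_b$ be the number of changes inside block $b$, so that $\sum_b\kappa_b\le S$. Let $H$ and $H'$ each be either $Z(u)$ or a coordinate of $X$. Their second moments are bounded by $\sigma_H^2$ and $\sigma_{H'}^2$, where $\sigma_Z^2=4v$ and $\sigma_{X_i}^2=4r$.

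Write $\tilde H_t=H_t-\mathbb EH_t$ and $\delta H_j=H_{2j}-H_{2j-1}$. Define the symmetric bilinear expression
$$\Gamma_b(H,H')=\frac1\ell\Big[\Big(\sum_t\tilde H_t\Big)\Big(\sum_t\tilde H'_t\Big)-\sum_j\delta H_j\,\delta H'_j\Big].$$
When it is expanded, the terms $\tilde H_t\tilde H'_t$ cancel. Three parts remain.

1. The sum $\ell^{-1}\sum_{t\ne t'}\omega_{tt'}\tilde H_t\tilde H'_{t'}$, with $\omega_{tt'}\in\{1,2\}$. It is centered, and distinct unordered pairs are orthogonal. Its variance is therefore at most $8\sigma_H^2\sigma_{H'}^2$.
2. Centered linear terms, with variance at most $C\sigma_H^2\sigma_{H'}^2/\ell$.
3. The constant $-\ell^{-1}\sum_j\mathbb E\delta H_j\,\mathbb E\delta H'_j$. Only pairs containing a change contribute, so its absolute value is at most $4\sigma_H\sigma_{H'}\kappa_b/\ell$.

There are at most $T/\ell\le S/q$ blocks, so the expected number probed is at most $2\bar n$. The expected sum of $\kappa_b/\ell$ over probed blocks is at most $2\bar n/L$. This is at most $2\sqrt{\bar n}$, because $\bar n\le S\le L^2$. Independence across blocks now gives
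$$\mathbb E\Big|\sum_b\Gamma_b(H,H')\Big|\le C\sigma_H\sigma_{H'}\sqrt{\bar n}.\tag{4}$$

Condition on the probed set. Put
$$z_b(\lambda)=\sqrt\ell\,\mathbb E\bar Y_b,\qquad \zeta_b=\ell^{-1/2}\sum_t\tilde Z_t,\qquad \xi_b=\ell^{-1/2}\sum_t\tilde X_t.$$
Then $e(\lambda)=\sum_b z_b(\lambda)^2$, and
$$Q(\lambda)=e(\lambda)+2\sum_bz_b(\lambda)(\zeta_b-\lambda^\top\xi_b)+\sum_b\Gamma_b(Y,Y).$$
Take $\Gamma_0=\sum_b\Gamma_b(Z,Z)$. By (4), $\mathbb E|\Gamma_0|\le Cv\sqrt{\bar n}$. By bilinearity and (4),
$$\mathbb E\sup_{\|\lambda\|_2\le1}\Big|\sum_b\Gamma_b(Y,Y)-\Gamma_0\Big|\le Cr^3\sqrt{v\bar n}.$$

Each $\bar\theta_b$ is a fixed combination of the $m$ library functions. Hence all the vectors $(z_b(\lambda))_b$ lie in one subspace of dimension at most $m$. Let $P$ be the orthogonal projection onto it. Uniformly in $\lambda$, the middle term of $Q(\lambda)$ has absolute value at most
$$2\sqrt{e(\lambda)}\big(\|P\zeta\|_2+\|P\xi\|_F\big)\le\tfrac12e(\lambda)+4\|P\zeta\|_2^2+4\|P\xi\|_F^2.$$
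By independence, $\mathbb E\|P\zeta\|_2^2\le4mv$ and $\mathbb E\|P\xi\|_F^2\le4mr^2$. Markov's inequality and a union bound finish the proof. ∎

## Appendix B. Proof of Lemma 4

Call a library function *frequent* at a given time if the current epoch contains at least $M$ finished blocks throughout which $\theta_t$ equals that function. We take
$$M=GS\quad\text{if }q<1/S,\qquad M=S+\lceil G/p_2\rceil\quad\text{if }q\ge1/S.$$
In both cases $M\lesssim S$.

**Claim.** With probability at least $1-1/(2T)$, there are at most $r$ epochs, and at the start of every window each frequent function is within $\|\cdot\|_A$-distance $\lesssim\Delta_0/q$ of $U$.

The proof uses $(KTG)^{O(1)}$ events, each failing with probability at most $T^{O(m)}e^{-cG}+e^{-cG/r}$. The choice of $G$ makes their total failure probability at most $1/(2T)$.

### B.1 Proof of the claim when $q<1/S$

By Bernstein's inequality and clipping, a virtual arm of order $N$ is estimated with error $\lesssim\sqrt{N/(q^2T)}$. Its weight in Lemma 2 is at most $4\Delta_0\sqrt{T/N}$. Thus each recorded vector is within $\lesssim\Delta_0/q$ of the average of $\theta_t$ over the rounds used to compute it.

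These averages lie in the span of the library, which has dimension at most $m$. Therefore $U$ is within $\lesssim\Delta_0/q$ of every recorded vector. Among the first $GS$ blocks on which $\theta_t$ equals a given function, at least one is selected except with probability $e^{-G}$. The claim follows.

### B.2 Proof of the claim when $q\ge1/S$

Condition on the history at the start of an epoch. For the purpose of defining events, imagine that the epoch never ends. Fix a later time, and let $\mathcal B$ be the set of the epoch's blocks finished by then. Both $\mathcal B$ and $B$ are now deterministic. The union bound will run over all epochs and times.

Put $w_a=(\phi_1(a),\dots,\phi_m(a))$, and let $W$ have columns $w_a$ for $a\in B$. Let $c_b$ be the probability vector of the proportions of the $m$ functions in block $b$. Then $\bar\theta_b(a)=c_b^\top w_a$.

We work on the following events.

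- **(E1)** In every coarse probe with $k\le\ell$, each included entry $a$ satisfies
$$|\bar Y_b(u,\lambda)-c_b^\top(w_a-W\lambda)|\le r^2G^2\sqrt{k/\ell}\qquad\text{for all }\|\lambda\|_2\le1.$$
This is Bernstein's inequality for $Z$ and for each coordinate of $X$.

- **(E2)** For every entry of list $N$, more than half of its fine tasks satisfy
$$|Q(\lambda)-e(\lambda)|\le\tfrac12e(\lambda)+2\Lambda_1(1+\sqrt{S/N})\qquad\text{for all }\|\lambda\|_2\le1.$$
To see this, reveal the entry's $G$ tasks in turn. Given the earlier ones, the remaining blocks are probed independently with probability at most $2p_1/(NG)$. Lemma 3 applies conditionally, with $v=1$ and $\bar n\le S/N$. The conditional Chernoff bound gives the event.

- **(E3)** Suppose a task probes a given entry with probability $p$ per block. Then every set $\{b\in\mathcal B:|c_b^\top x|\ge s\}$ of size $j\ge G/p$ contains at least $pj/2$ such probes. This follows from Chernoff's bound, since there are at most $(T+1)^{2(m+1)}$ sets of this form.

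- **(E4)** For each frequent function, each regression task probes at least $p_2M/2$ blocks on which $\theta_t$ equals that function.

**Step 1: alarms are few.** Let $V=T^{-2}I+WW^\top$. If $w_a^\top V^{-1}w_a\le1$, then $w_a=W\lambda+z/T$ for some $\lambda,z$ with $\|\lambda\|_2^2+\|z\|_2^2\le1$. For this $\lambda$, every block residual is at most $1/T$, and so $e(\lambda)\le1/T$. By (E1) and (E2), this $\lambda$ passes.

Appending an arm that raised an alarm therefore at least doubles $\det V$. This determinant stays between $T^{-2m}$ and $(T+2)^m$. Hence there are at most $r-1$ alarms, and none is ignored. For the rest of the proof, we may assume that every list entry has a passing vector on $\mathcal B$.

**Step 2: a few outlying blocks can be set aside.** This step is used only in the analysis. Start with $\mathcal I=\mathcal B$, and write
$$\Sigma=T^{-1}I+\sum_{b\in\mathcal I}c_bc_b^\top.$$
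While some $b\in\mathcal I$ has $c_b^\top\Sigma^{-1}c_b>1/(2j_0)$, remove it. Each removal multiplies $\det\Sigma$ by at most $e^{-1/(2j_0)}$. Therefore
$$|\mathcal B\setminus\mathcal I|\le2j_0m\log(1+T^2).\tag{5}$$
For the final set $\mathcal I$, define
$$\mathcal E(x)=\ell\sum_{b\in\mathcal I}(c_b^\top x)^2,\qquad \operatorname{dist}(w)=\min_{\|\lambda\|_2\le1}\sqrt{\mathcal E(w-W\lambda)}.$$
These objects are deterministic. By the Cauchy–Schwarz inequality,
$$\ell(c_b^\top x)^2\le\frac{\mathcal E(x)+3\|x\|_2^2}{2j_0}\qquad\text{for }b\in\mathcal I.\tag{6}$$

**Step 3: listed arms are close to combinations of anchors.** Suppose $\lambda$ passes for entry $a$ of list $N$, and put $x=w_a-W\lambda$. Let $s_1\ge s_2\ge\cdots$ be the values $\ell(c_b^\top x)^2$ for $b\in\mathcal B$. We show that
$$js_j\lesssim S\rho(N)/q\qquad\text{for all }j\ge j_0.\tag{7}$$

First let $j\ge NG^2/p_1$. Some fine task both passes and satisfies (E2). For this task, (E3) gives
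$$\frac{p_1}{2NG}\,js_j\le e(\lambda)\lesssim1+\sqrt{S/N},$$
which implies (7).

Next let $j_0\le j<NG^2/p_1$. Take the smallest power of two $k$ with $jp_1k/(NG)\ge G$. Then $k\le NG$ and $k\le2NG^2/(p_1j)$. By (E3), coarse task $(N,k)$ has probed this entry in a block whose value is at least $s_j$.

If $k\le\ell$, the passing condition and (E1) give $s_j\lesssim k$. If $k>\ell$, the same bound follows from $s_j\le\ell(1+\sqrt r)^2$. Thus $js_j\lesssim N/q$, which proves (7).

Summing (7) and applying (6) to the remaining terms gives
$$\mathcal E(x)\le\sum_{j\ge j_0}s_j+\tfrac12\big(\mathcal E(x)+3\|x\|_2^2\big).$$
Since $\|x\|_2\lesssim1$, there is a deterministic $1\le\Lambda_2\lesssim1$ such that every entry of list $N$ satisfies
$$\operatorname{dist}(w_a)\le\tau_N:=\Lambda_2\sqrt{S\rho(N)/q}.$$

**Step 4: so are all virtual arms.** If the deterministic set $\{a:\operatorname{dist}(w_a)>\tau_N\}$ has $\pi$-mass above $1/N$, then list $N$ meets it except with probability $e^{-G}$. Add this event to the union bound. Step 3 then gives
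$$\pi\{a:\operatorname{dist}(w_a)>\tau_N\}\le1/N.$$
This also holds for powers of two $N>T$, because $\operatorname{dist}(w_a)\le\sqrt T$.

Let $u$ have order $N$, and put $w_u=\mathbb E_\pi[u(a)w_a]$. Averaging the minimizers for the individual arms with weights $\pi(a)u(a)$ gives a vector in the unit ball. Since $\tau_{2^iN}\le2^{i/2}\tau_N$,
$$\operatorname{dist}(w_u)\le\mathbb E_\pi\big[|u(a)|\operatorname{dist}(w_a)\big]\le\tau_N+\sum_{i\ge0}2^{-i}\tau_{2^{i+1}N}\le6\tau_N.\tag{8}$$

**Step 5: regression finds the combinations.** Fix a virtual arm $u$ from Lemma 2, and let $\lambda^*$ attain $\operatorname{dist}(w_u)$. Call a regression task *good* if all of the following hold.

- It probes no block outside $\mathcal I$.
- The contribution of blocks in $\mathcal I$ to $e(\lambda^*)$ is at most $24rp_2\operatorname{dist}(w_u)^2$.
- The conclusion of Lemma 3 holds, with $v=N$ and $\bar n\le S$.

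Given the earlier regression tasks, each condition fails with probability at most $1/(12r)$. This follows from (5), Markov's inequality and Lemma 3 respectively. By the conditional Chernoff bound, we may assume that fewer than $G/(r+1)$ tasks are bad.

Let $\hat\lambda$ be the minimizer of a good task. Comparing $Q(\hat\lambda)$ with $Q(\lambda^*)$ cancels $\Gamma_0$. Together with (8), this gives
$$e(\hat\lambda)\le3e(\lambda^*)+4\Lambda_1(N+\sqrt{NS})\lesssim S\rho(N).$$
By (E4), a frequent function $\phi$ accounts for $\gtrsim qS$ of the probed blocks, and each block has length at least $qL$. Hence
$$\big|\mathbb E_\pi[u\phi]-\hat\lambda^\top\phi(B)\big|\lesssim\frac1q\sqrt{\frac{\rho(N)}L}\qquad\text{for every frequent }\phi.\tag{9}$$

The vectors satisfying (9) form a closed convex set. If the centerpoint $\hat\lambda_u$ lay outside it, some closed halfspace containing $\hat\lambda_u$ would contain only bad minimizers. There are too few bad minimizers for this, so $\hat\lambda_u$ also satisfies (9).

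Multiply (9) by the weights of Lemma 2 and sum. The factors $\sqrt{\rho(N)/L}$ cancel, leaving
$$|\phi(a)-\hat\lambda_a^\top\phi(B)|\lesssim\Delta_0/q\qquad\text{for all }a\in A.$$
This proves the claim.

### B.3 Counting costly rounds

At most $T/\ell+S\le2S/q$ windows are started. Their heads use at most $4rqT$ pulls. In either regime, blocks use at most $6qT$ pulls in expectation.

At most $S$ windows are unfinished or contain a change. Among the other windows, fix an epoch and a function $\phi$. Consider the last window with function $\phi$ that starts in this epoch while $\phi$ is not frequent. At its start, fewer than $M$ earlier such windows have finished, and at most one per user is running. There are thus at most $M+S$ such windows.

On the event of the claim, all these exceptional windows contain at most
$$\big(S+rm(M+S)\big)\ell\lesssim qT$$
block rounds.

In every remaining window, $\theta_t$ is constant and is within $\delta\lesssim\Delta_0/q$ of some element of $U$. With probability at least $1-1/(2T)$, all head averages in these windows have error at most
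$$\delta'=C\sqrt{\log T/n_0}\lesssim\Delta_0/q.$$
By the spanner property, the reported estimate then has error at most $\delta+r(\delta+\delta')\lesssim\Delta_0/q$. The failure events add at most $1\le qT$ to the expected count. ∎

## Appendix C. Proof of Theorem 5

### C.1 Upper bound on regret

For a library function $\phi$, let
$$O_\phi(x)=\{a\in A:\max_A\phi-\phi(a)\le x\}.$$
Call a pool $A'$ at level $j$ *valid for $\phi$* if $O_\phi(\varepsilon_j/8)\subset A'\subset O_\phi(\varepsilon_j)$. The initial pool is valid for every function.

Suppose a round with function $\phi$ visits a valid pool at level $j$, and the visit is not costly. Put $\varepsilon=\varepsilon_{j+1}$. The estimate has error at most $\varepsilon/32$, and $O_\phi(\varepsilon)\subset A'$. Therefore
$$O_\phi(x-\varepsilon/16)\subset\hat O(x)\subset O_\phi(x+\varepsilon/16)\qquad\text{for }0\le x\le\varepsilon.$$
Two facts follow.

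- Any pool chosen in step 4 is valid for $\phi$.
- Any pool created in step 5 lies between $O_\phi(7\varepsilon/16)$ and $O_\phi(9\varepsilon/16)$. It therefore satisfies the condition of step 4 in every later visit of this kind at level $j$ with function $\phi$.

Let $n_j$ be the final number of pools at level $j$. Those pools, and the rounds sent to them, depend only on the randomness and rewards used at earlier levels. After conditioning on these, each tracker at level $j$ receives a fixed subsequence with at most $S$ periods. By Lemma 4, the expected number of costly visits at level $j$ is at most $\Lambda q_jT\,\mathbb En_j$.

Rounds with no costly visit through level $j$ create at most one pool at level $j+1$ for each library function. Any other round that reaches step 5 creates one with probability $1/(4\Lambda q_jT)$. Hence
$$\mathbb En_{j+1}\le m+\frac1{4\Lambda q_jT}\sum_{i\le j}\Lambda q_iT\,\mathbb En_i\le m+\frac27\max_{i\le j}\mathbb En_i.$$
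By induction, $\mathbb En_j\le2m$. The limit of $m$ creations also shows that, in expectation, at most $4m\Lambda q_jT$ rounds reach step 5 at level $j$ without a costly visit.

The pools visited in one round are nested. If the first costly visit is at level $j$, the round therefore has regret at most $\varepsilon_j$. The same bound holds if the round stops at level $j$ without a costly visit. Total regret is thus at most
$$T\varepsilon_J+\sum_{j<J}6m\Lambda q_jT\varepsilon_j\le(256\Lambda+1536\,mJ\Lambda^2)\,T\Delta_0.$$
Since $J=O(\log T)$ and $T\Delta_0=T\Delta_{\rm des}+\sqrt{ST}$, the upper bound follows.

### C.2 Lower bounds

Serve $S$ users one after another, for $L$ rounds each, and give each user $g$ or $-g$ by a fair coin. This is a clustering instance. Hiding the user identities turns it into a one-user instance with at most $S$ periods and cannot help the learner. Lower bounds in this experiment therefore apply to both $R_{\rm clu}$ and $R_{\rm ns}$.

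**The term $\sqrt{ST}$.** Use the function $f$ and the two arms from Assumption 1, with $g=f/(2\sqrt L)$. Flipping one user's sign changes the law of the history by at most $1/2$ in KL divergence, and hence by at most $1/2$ in total variation. Each pull is therefore suboptimal with probability at least $1/4$. The gap is at least $1/(2\sqrt L)$, so the regret is at least $\sqrt{ST}/8$.

**The testing radius.** Take a pool attaining (1), and any learner or tester on it. Let $\pi$ be its average allocation under $P_0$. By (1), some $f\in\mathcal F$ satisfies
$$\|f\|_A\ge\Delta_{\rm des},\qquad S\,\mathbb E_\pi\psi(Lf^2)\le1.$$
Put $g=c_0f$. By Lemma 1, convexity of $\psi$ and Pinsker's inequality, a sufficiently small absolute $c_0$ gives $\mathrm{TV}(P_0,P_g)\le0.01$. No tester can then have both error probabilities at most $1/3$. Hence $\Delta_{\rm hom}\ge2c_0\Delta_{\rm des}$.

**The term $T\Delta_{\rm des}$.** We may assume $\Delta_{\rm des}\ge20/\sqrt L$, since otherwise the term $\sqrt{ST}$ suffices. Keep $f$ and $g$ as in the preceding paragraph, and let
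$$D=\{a\in A:|f(a)|\ge\|f\|_A/2\}.$$
Then $\pi(D)\le1/\psi(100)\le1/99$. By Markov's inequality and the total variation bound, with $P_g$-probability at least $0.89$ there are at most $T/8$ pulls in $D$.

With probability at least $1/2$, at least half of the users have optimal reward $\|g\|_A$. Both events hold with probability at least $0.39$. In that case at least $3T/8$ rounds have regret at least $\|g\|_A/2$. The expected regret is therefore at least $cT\Delta_{\rm des}$.

### C.3 Upper bound on the testing radius

Take $q=1/(200\Lambda)$. If $q<\Delta_0$, then $\Delta_{\rm hom}\le2\lesssim\Delta_0$. Otherwise, run the tracker and put $\delta=\Lambda\Delta_0/q$. Accept the null if some single function is within $\delta$ of the reported estimate in at least $0.95T$ rounds.

By Lemma 4 and Markov's inequality, at most $T/20$ rounds are costly with probability at least $0.9$. Under the null, the test accepts on this event.

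Under the alternative, both clusters contain at least $S/8$ users with probability at least $0.8$. For $4\le S\le8$, the failure probability is $2^{1-S}$. For $S\ge9$, Chebyshev's inequality bounds it by $16/(9S)$.

Suppose both events hold and the test accepts. Then one function is within $2\delta$ of $\theta_t$ in at least $0.9T$ rounds. These rounds include both clusters, so $\|\phi_1-\phi_2\|_A\le4\delta$. For any larger separation, both error probabilities are thus at most $0.3$. This gives $\Delta_{\rm hom}\le4\delta\lesssim\Delta_0$. ∎

## Appendix D. Technical lemmas

The proofs use the following standard results.

**Burkholder's inequality.** Martingale differences $d_1,\dots,d_n$ satisfy
$$\mathbb E\Big(\sum_t d_t\Big)^4\le C\,\mathbb E\Big(\sum_t d_t^2\Big)^2\le Cn\sum_t\mathbb Ed_t^4.$$

**Bernstein's inequality.** Let $(h_t,y_t)$, $t\le n$, be independent pairs with $|h_t|\le k$ and $\mathbb Eh_t^2\le k$. Suppose that, given $h_t$, the law of $y_t$ is a mixture of $N(\mu,1)$ laws with $|\mu|\le1$. Then, with probability at least $1-2e^{-G}$, the average of $h_ty_t$ is within $C(\sqrt{kG/n}+kG/n)$ of its mean.

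**Chernoff's bounds.** A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. Suppose each of $G$ events has conditional probability at most $\beta$ given the past. Then at least $2\beta G$ of them occur with probability at most $e^{-\beta G/3}$.

**Sauer's lemma for halfspaces.** Closed halfspaces cut out at most $(n+1)^{m+1}$ subsets of $n$ points in $\mathbb R^m$.

**Barycentric spanners** (Awerbuch and Kleinberg, 2008). If $U\subset\mathbb R^A$ has dimension $k$, there are arms $a_1,\dots,a_k$ and functions $\mu_1,\dots,\mu_k\in U$ with $\|\mu_i\|_A\le1$ such that $g=\sum_ig(a_i)\mu_i$ for all $g\in U$.

**Centerpoints** (Rado, 1946). Given $G$ points in $\mathbb R^k$, counted with multiplicity, there is a point such that every closed halfspace containing it contains at least $G/(k+1)$ of them.

**Optimal design** (Kiefer and Wolfowitz, 1960). If a subspace of $\mathbb R^A$ has dimension at most $d$, there is a distribution $\pi$ on $A$ with $\|f\|_A^2\le d\,\mathbb E_\pi f^2$ for every $f$ in the subspace.
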